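# POINTWISE AND UNIFORM CONVERGENCE OF SERIES CRITERIA WITH MORE INSTRUMENTS THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

UNIFORM CONVERGENCE of a criterion function is often shown by checking pointwise convergence and then a Lipschitz condition. Newey (1991, Corollary 4.2) treats the nonparametric two-stage least squares criterion in this way. With $K$ series terms and $n$ observations, he obtains uniform convergence on any compact parameter set when $K/n\to0$. The pointwise step is known to allow many more terms. If the second moment matrix of the terms is known, a U-statistic version of the criterion converges at each parameter value when $K/n^2\to0$, under moment conditions; e.g. see Laurent (1996) or Kong and Valiant (2018). This paper asks how much of that gain survives when convergence must be uniform.

For general compact sets the boundary is $K=O(n)$. Up to this order the U-statistic converges uniformly, under second moment conditions. If $K/n$ is unbounded, there are a basis and a compact parameter set for which every criterion computed from the instruments and the residual vector fails, along some sequence of partially linear instrumental variables models. If the parameter set has entropy of order $\varepsilon^{-\gamma}$, and $K$ grows like $n^\kappa$, the boundary moves to $\kappa=\min\{2,1+2/\gamma\}$, under a standard bound on the basis and exponential moments. The U-statistic converges uniformly below this exponent, and on Hölder balls the lower bound applies at and above it.

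The lower bounds use a least favorable basis. For a given basis satisfying the same standard bound, with $K=o(n^2)$ and bounded Lipschitz residuals, a necessary and sufficient condition is also found for the U-statistic to converge uniformly on all compact sets. With a uniformly distributed instrument, splines always meet this condition, while Fourier series meet it only if $K=O(n)$.

Earlier uniform convergence results for series criteria with infinite dimensional parameters, e.g. Newey and Powell (2003) and Chen and Pouzo (2012), retain $K/n\to0$. Han and Phillips (2006) and Newey and Windmeijer (2009) allow many moments but have finite dimensional parameters. For a scalar coefficient, Mikusheva and Sun (2022) locate the boundary for consistent testing at instrument strength of order $\sqrt K$. The nearest analog of the present lower bound is in robust statistics. Diakonikolas, Kane, and Stewart (2017) show that testing a $K$-dimensional Gaussian mean takes order $K$, rather than $\sqrt K$, observations when a fixed fraction of them is contaminated. Compactness permits no such contamination. The instruments cannot be altered, and every residual must move by a vanishing amount, so a different construction is needed.

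## 2. UNIFORM CONVERGENCE ON GENERAL COMPACT SETS

Let $z_1,\dots,z_n$ be i.i.d. copies of $z$, let the instruments $x$ be a subvector of $z$, and let $\rho(z,\theta)$ be a scalar residual. Let $p(x)$ be a vector of $K=K(n)\to\infty$ functions with $E[p(x)p(x)']=I$, and put $k(x,\tilde x)=p(x)'p(\tilde x)$. This normalization is where knowledge of the second moment matrix is used. The distribution of $z$ and the functions $p$ and $\rho$ may change with $n$, but the parameter set $\Theta$ does not. Outer probability is understood where necessary. Define

$$Q_n(\theta)=E\big[\{E[\rho(z,\theta)\mid x]\}^2\big],\qquad \bar Q_n(\theta)=\|E[p(x)\rho(z,\theta)]\|^2,$$

$$\hat U_n(\theta)=\frac1{n(n-1)}\sum_{s\ne t}\rho(z_s,\theta)\,k(x_s,x_t)\,\rho(z_t,\theta).\tag{2.1}$$

As in jackknife instrumental variables, the own-observation terms are deleted, so that $E[\hat U_n(\theta)]=\bar Q_n(\theta)$.

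**ASSUMPTION 1 (Compactness and Lipschitz Condition):** *$(\Theta,d)$ is a compact metric space, and there is $b(z)$ with $|\rho(z,\theta)|\le b(z)$ and $|\rho(z,\tilde\theta)-\rho(z,\theta)|\le b(z)d(\tilde\theta,\theta)$ for all $\tilde\theta,\theta\in\Theta$.*

Newey allows a continuous modulus $h(d)$ in place of $d$. It can be absorbed into the metric by taking a strictly increasing concave majorant of $h$ that vanishes continuously at zero.

**THEOREM 2.1:** *Suppose that Assumption 1 holds, $b(z)^2$ is uniformly integrable over $n$, $K=O(n)$, and $E[b(z)^2\|p(x)\|^2]=O(n)$. Then $\sup_{\theta\in\Theta}|\hat U_n(\theta)-\bar Q_n(\theta)|=o_p(1)$.*

The last hypothesis follows from the others if $E[b(z)^2\mid x]$ is bounded or if $\sup_x\|p(x)\|^2=O(K)$. In a fixed model whose series terms approximate every square integrable function, $\bar Q_n-Q_n\to0$ uniformly, by equicontinuity.

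In a fixed model surplus terms can simply be discarded. A lower bound for all criteria must therefore let the conditional mean change with $n$ and use all $K$ terms. It will be proved within the following class.

**ASSUMPTION 2 (Regularity):** *There is $C$, not depending on $n$, such that $\|p(x)\|^2\le CK$, $E[\exp(b(z)/C)]\le C$, and $\operatorname{Var}[\rho(z,\theta)\mid x]\le C$. For each $\theta$, $E[\rho(z,\theta)\mid x]$ is a linear combination of $p(x)$, and it is zero at some $\theta_0\in\Theta$.*

Under Assumptions 1 and 2, $\bar Q_n=Q_n$, and equation (A.1) below gives

$$\sup_{\theta\in\Theta}E\big[\{\hat U_n(\theta)-Q_n(\theta)\}^2\big]=O(1/n+K/n^2).\tag{2.2}$$

Thus pointwise convergence holds whenever $K=o(n^2)$.

A *residual criterion* is a function of the form

$$T_n(\theta)=t_n\big(x_1,\dots,x_n,\rho(z_1,\theta),\dots,\rho(z_n,\theta)\big),$$

where $t_n$ is any measurable real function, which may be chosen with knowledge of $p$ and the distribution of $x$. Examples are $\hat U_n$, the continuously updated GMM criterion, and the two-stage least squares criterion with any first stage regression of residuals on instruments, linear or not.

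The lower bound holds for the partially linear residual

$$\rho(z,\theta)=y-\alpha v-\phi(w),\qquad \theta=(\alpha,\phi)\in\Theta=[0,1]\times\mathcal H,\tag{2.3}$$

with $z=(x,y,v,w)$ and metric $|\alpha-\tilde\alpha|+\|\phi-\tilde\phi\|_\infty$. The basis will consist of Walsh functions, which are the finite products of the binary digits of $x\in[0,1]$, coded as $\pm1$.

**THEOREM 2.2:** *Suppose that $K/n$ is unbounded, and let $x$ be uniform on $[0,1]$. There are a compact set $\mathcal H\subset C[0,1]$ and vectors $p$ of $K$ Walsh functions, whose spans approximate every square integrable function, with the following property. For every residual criterion there is a sequence of distributions for (2.3), satisfying Assumptions 1 and 2 with $\theta_0=(0,0)$, such that $Q_n(1,\phi)\ge1$ for all $\phi\in\mathcal H$ and*

$$\limsup_{n\to\infty}\Pr\big(T_n(1,\phi)\le T_n(\theta_0)\text{ for some }\phi\in\mathcal H\big)\ge\tfrac12.$$

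*In particular, $\limsup_n\Pr(\sup_{\theta\in\Theta}|T_n(\theta)-Q_n(\theta)|\ge1/2)\ge1/2$.*

All proofs are collected in the Appendix. For this theorem, the conditional mean is a normalized sum of many small group effects with random signs. The observations can be ordered so that each shares at most one group with its predecessors. Each residual is then only slightly predictable from the earlier ones, and a uniformly small function $\phi$ removes that predictability exactly.

In these examples $\alpha$ is identified and $\phi$ is not. The conclusion persists on the compact subset $\{\theta_0\}\cup(\{1\}\times\mathcal H)$, where $\theta_0$ is identified.

The restriction to residual criteria matters. One can evaluate $\hat U_n$ on a finite net that is refined slowly, and assign to each $\theta$ the value at the nearest net point. By (2.2) and the Chebyshev inequality, the result converges uniformly whenever $K=o(n^2)$. Theorem 2.2 shows that beyond $K=O(n)$ compactness alone cannot take the place of such regularization.

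## 3. PARAMETER SETS WITH POLYNOMIAL ENTROPY

More terms can be allowed if the size of $\Theta$ is restricted. Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\Theta$.

**ASSUMPTION 3 (Entropy):** *$\log\mathcal N(\varepsilon)\le C\varepsilon^{-\gamma}$ for some $C$ and all $\varepsilon>0$.*

If $\mathcal H$ in (2.3) is the unit Hölder ball of smoothness $\nu$ on $[0,1]^q$, then Assumption 3 holds with $\gamma=q/\nu$; see van der Vaart and Wellner (1996, Theorem 2.7.1).

**THEOREM 3.1:** *Let $\gamma,\kappa>0$, and suppose that $K/n^\kappa$ is bounded and bounded away from zero.*

*(i) If $\kappa<\min\{2,1+2/\gamma\}$ and Assumptions 1, 2, and 3 hold, then $\sup_{\theta\in\Theta}|\hat U_n(\theta)-Q_n(\theta)|=o_p(1)$.*

*(ii) Let $\kappa\ge\min\{2,1+2/\gamma\}$, let $x$ be uniform on $[0,1]$, and let $\mathcal H$ be a unit Hölder ball with $q/\nu=\gamma$. There are vectors $p$ of $K$ Walsh functions and $c>0$ such that, for every residual criterion, some sequence of distributions for (2.3) satisfies Assumptions 1 and 2 and*

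$$\liminf_{n\to\infty}\Pr\Big(\sup_{\theta\in\Theta}|T_n(\theta)-Q_n(\theta)|\ge c\Big)>0.$$

For Hölder balls the critical exponent is therefore $\min\{2,1+2\nu/q\}$. It equals the pointwise exponent exactly when $\nu\ge q/2$. For Lipschitz functions of four variables it is $3/2$. The theorem determines the exponent, including the boundary case, but does not address sequences that fall short of the boundary by a logarithmic factor.

## 4. FOURIER AND SPLINE EXAMPLES

For a particular basis, the behavior of $\hat U_n$ is governed by

$$L_n=\frac1nE\Big[\Big\{\sum_{t=2}^nk(x_1,x_t)^2\Big\}^{1/2}\Big].$$

This is a sampled version of the Lebesgue constant of the series. It is no larger than $(K/n)^{1/2}$ and no larger than $E|k(x_1,x_2)|$.

**THEOREM 4.1:** *Suppose that the distribution of $x$ is fixed, $\sup_x\|p(x)\|^2=O(K)$, and $K=o(n^2)$.*

*(i) If $L_n=O(1)$, then $\sup_{\theta\in\Theta}|\hat U_n(\theta)-\bar Q_n(\theta)|=o_p(1)$ whenever Assumption 1 holds with $b$ a fixed constant.*

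*(ii) Suppose that $L_n$ is unbounded. Take any fixed distribution of $(x,y,w)$ with $y$ bounded and $w\in[0,1]$ continuously distributed, and let $\rho(z,\theta)=y-\theta(w)$. There is a compact $\Theta\subset C[0,1]$ such that $\hat U_n(\theta)-\bar Q_n(\theta)=o_p(1)$ for each $\theta$, while $\sup_{\theta\in\Theta}|\hat U_n(\theta)-\bar Q_n(\theta)|\to\infty$ in probability along a subsequence.*

Say that a sequence of bases is *admissible* if the conclusion of (i) holds for every model satisfying Assumption 1 with $b$ a fixed constant.

**COROLLARY 4.2:** *Let $x$ be uniform on $[0,1]$ and $K=o(n^2)$. Splines of fixed order with equally spaced knots are admissible. The Fourier basis with frequencies $0,\dots,(K-1)/2$, for $K$ odd, is admissible if and only if $K=O(n)$.*

Newey's growth condition is the same for these two bases, and so is the pointwise bound (2.2). They separate only when convergence must be uniform and $K/n$ is unbounded.

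## APPENDIX

Throughout, $n$ is large and $C$ is a constant that may change from line to line. Let $\varepsilon_t,\tilde\varepsilon_t$ be independent uniform signs. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symmetrization, contraction, Khintchine, and Efron–Stein inequalities are used in their standard forms; see Boucheron, Lugosi, and Massart (2013).

For functions $f,g$ of $z$, put

$$m(f)=E[p(x)f(z)],\qquad U(f,g)=\frac1{n(n-1)}\sum_{s\ne t}f(z_s)k(x_s,x_t)g(z_t).$$

Orthonormality gives $\|m(f)\|\le\|f\|_2$ and $E[k(x_1,x_2)^2\mid x_1]=\|p(x_1)\|^2$. The variance formula for U-statistics gives

$$\operatorname{Var}U(f,f)\le\frac4nE\big[f^2\{p'm(f)\}^2\big]+\frac{2E[f(z_1)^2k(x_1,x_2)^2f(z_2)^2]}{n(n-1)}.\tag{A.1}$$

If $|f|\le M$, the right side is at most $CM^4(1/n+K/n^2)$. Under Assumption 2, with $f=\rho(\cdot,\theta)$, the two expectations are at most $E[b^4]$ and $E[b^4\|p\|^2]$, which proves (2.2).

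Let $r=\lfloor n/2\rfloor$. Let $\hat m$ and $\tilde m$ be the sample analogs of $m$ from independent samples $z_1,\dots,z_r$ and $\tilde z_1,\dots,\tilde z_r$. The form $U(f,g)$ is the average of $\hat m(f)'\tilde m(g)$ over all ordered pairs of disjoint subsamples of size $r$. By the Jensen inequality, the expected maxima below may be bounded with this product in place of $U$. This step will be called decoupling.

The first lemma adapts the argument of Rudelson and Vershynin (2007) for the cut norm of a random submatrix.

**LEMMA A.1:** *For $b\ge0$ with $E[b^2(1+\|p\|^2)]<\infty$, let $H(z,\tilde z)=b(z)k(x,\tilde x)b(\tilde z)$ and*

$$B_n=\max_{u,v\in[-1,1]^n}\frac{\sum_{s\ne t}u_sv_tH(z_s,z_t)}{n(n-1)},\qquad \ell=\frac1rE\Big[\Big\{\sum_{t=1}^rH(z_1,\tilde z_t)^2\Big\}^{1/2}\Big].$$

*Then $E[B_n]\le\|b\|_2^2+4\ell$, and $\ell\le\|b\|_2\{E[b^2\|p\|^2]/r\}^{1/2}$.*

PROOF: For a class $\mathcal F$ of functions, symmetrization and contraction give

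$$E\sup_{f\in\mathcal F}\frac1r\sum_{s=1}^r|f(z_s)|\le\sup_{f\in\mathcal F}E|f|+2E\sup_{f\in\mathcal F}\frac1r\sum_{s=1}^r\varepsilon_sf(z_s).\tag{A.2}$$

Put $f_v=r^{-1}\sum_tv_tH(\cdot,\tilde z_t)$ for $v\in[-1,1]^r$. By decoupling, $E[B_n]\le E\max_vr^{-1}\sum_s|f_v(z_s)|$. Apply (A.2) conditionally on the second sample. The last term has expectation

$$2r^{-2}\sum_tE\Big|\sum_s\varepsilon_sH(z_s,\tilde z_t)\Big|\le2\ell.$$

The first term is $\max_v\|f_v\|_1=\sup_ar^{-1}\sum_t|g_a(\tilde z_t)|$, where $a$ ranges over functions bounded by one and $g_a(\tilde z)=E_z[a(z)H(z,\tilde z)]$. Apply (A.2) again, to $\{g_a\}$. Its last term is $2r^{-1}E|\sum_t\varepsilon_tH(z_1,\tilde z_t)|\le2\ell$. Its first term is

$$\sup_{|a|,|\tilde a|\le1}m(ab)'m(\tilde ab)\le\|b\|_2^2.$$

The bound on $\ell$ is the Cauchy–Schwarz inequality. *Q.E.D.*

Since $U(f,f)-U(g,g)=U(f-g,f+g)$, Assumption 1 implies

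$$|\hat U_n(\tilde\theta)-\hat U_n(\theta)|\le2B_nd(\tilde\theta,\theta),\qquad|\bar Q_n(\tilde\theta)-\bar Q_n(\theta)|\le2\|b\|_2^2d(\tilde\theta,\theta).\tag{A.3}$$

If $B_n=O_p(1)$ and $\|b\|_2=O(1)$, then pointwise convergence implies uniform convergence on the compact set $\Theta$, by Newey (1991, Corollary 2.2).

PROOF OF THEOREM 2.1: Lemma A.1 gives $B_n=O_p(1)$, so only pointwise convergence is needed. Fix $\theta$ and write $\rho=f+g$, with $f=\rho1(b\le M)$. For fixed $M$, $\operatorname{Var}U(f,f)\to0$ by (A.1). By decoupling and the Cauchy–Schwarz inequality,

$$\begin{aligned}E|U(\rho,\rho)-U(f,f)|&\le E|g(z_1)p(x_1)'\tilde m(\rho+f)|\\&\le\|g\|_2\{E\|\tilde m(\rho+f)\|^2\}^{1/2}\\&\le2\|b1(b>M)\|_2\{\|b\|_2^2+E[b^2\|p\|^2]/r\}^{1/2}.\end{aligned}$$

The same bound applies to the difference of the two means. It goes to zero as $M\to\infty$, uniformly in $n$. *Q.E.D.*

The lower bounds use the following construction. Given an integer $1\le J\le K/2$, let $N$ be the largest power of two with $JN\le K/2$, so that $N>K/(4J)$. Put $a=J^{-1/2}$. Split the leading binary digits of $x$ into $J$ blocks of length $1+\log_2N$. In block $j$, the first digit gives a sign $\sigma_j(x)$, and the others give a label $c_j(x)\in\{1,\dots,N\}$. Call the pairs $(j,c)$ *cells*, and say that $x$ occupies the $J$ cells $(j,c_j(x))$.

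The functions $\sigma_j(x)1(c_j(x)=c)$ have the same span as $JN$ Walsh functions. Let $p$ consist of these Walsh functions and the first $K-JN$ others in the usual enumeration, which starts with the constant. Then $\|p\|^2=K$. Since $K-JN\to\infty$, the spans approximate every square integrable function.

For $\beta\in\{-1,1\}^{J\times N}$, define

$$g_\beta(x)=a\sum_{j=1}^J\sigma_j(x)\beta_{j,c_j(x)},\qquad u=g_\beta(x)+e,$$

where $e$ has density $\exp(-|e|)/2$. For every $\beta$, $g_\beta(x)$ is distributed as $a$ times a sum of $J$ independent signs. Hence it has mean zero and variance one, and the distribution function $F_0$ of $u$ does not depend on $\beta$.

Let $y^*$ have distribution $F_0$, and let $w$ be uniform on a grid of at least $20n$ points. Take $x,e,y^*,w$ independent. For a constant $\lambda\in(0,1]$, set $y=\lambda y^*$ and $v=\lambda(y^*-u)$. Then

$$\rho(z,\theta)=\lambda\{(1-\alpha)y^*+\alpha u\}-\phi(w),\qquad Q_n(\theta)=\lambda^2\alpha^2+\{E\phi(w)\}^2.\tag{A.4}$$

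The conditional mean of $\rho$ is $\lambda\alpha g_\beta(x)-E\phi(w)$, which is in the span of $p$. Normalized sums of signs have uniformly bounded exponential moments. Thus, if $\mathcal H$ is compact, contains zero, and is bounded by one, Assumptions 1 and 2 hold with $b=1+|y|+|v|$ and a constant that does not depend on $n$, $J$, or $\beta$.

Call $X=(x_1,\dots,x_n)$ *peelable* if the observations can be ordered so that each occupies at most one cell that is also occupied by a predecessor. The next lemma is the usual first moment bound for the core of a sparse random hypergraph; compare Molloy (2005).

**LEMMA A.2:** *$\Pr(X\text{ is not peelable})\le\sum_{s\ge2}(30nJ^2/K)^s$.*

PROOF: Repeatedly remove an observation that shares at most one of its cells with the remaining ones. If all observations are removed, the reverse order shows that $X$ is peelable. Otherwise there remains a set $S$ of $s\ge2$ observations, each sharing at least two of its cells with other members of $S$.

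In a cell with two or more occupants, at least half of the occupants are not the first. So at least $s$ of the $Js$ labels belonging to $S$ repeat a cell of an earlier member of $S$. For fixed $S$, reveal these labels one at a time. Each is a repeat with conditional probability at most $s/N$. The probability that such a set of size $s$ exists is therefore at most

$$\binom ns\binom{Js}s\Big(\frac sN\Big)^s\le\{\exp(2)\,nJ/N\}^s\le(30nJ^2/K)^s.$$

Summing over $s$ gives the conclusion. *Q.E.D.*

**LEMMA A.3:** *Let $\beta$ be uniformly distributed, independently of all the $x_t,e_t,y_t^*,w_t$. Condition on a peelable $X$ in which no cell has more than $D$ occupants, and suppose that*

$$40a\min\{1,aD\}\le\delta\le1.$$

*There is a function $\hat\phi$ on the grid, determined by $X$ and $(u_t,w_t)_{t\le n}$, such that $|\hat\phi|\le\delta$ and the variables $u_t-\hat\phi(w_t)$ are i.i.d. with distribution $F_0$.*

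PROOF: Number the observations in an order that makes $X$ peelable. The value of $\hat\phi$ at a grid point will be set when that point is first visited, and will be zero if it is never visited. Fix $t$ and condition on $(u_s,w_s)_{s<t}$, which determines the values already set.

The posterior probability of $\beta$ is proportional to $\prod_{s<t}\exp(-|u_s-g_\beta(x_s)|)$. Coefficients of cells not yet occupied remain independent uniform signs. Reversing any other coefficient changes the product by a factor of at most $\exp(2aD)$, so its posterior mean is at most $\tanh(aD)$ in absolute value.

Observation $t$ has at most one previously occupied cell. Consequently $u_t=a\sigma+R$, where $\sigma$ is a sign with mean $\mu$ satisfying $|\mu|\le\min\{1,aD\}$. The variable $R$ is independent of $\sigma$, and is distributed as $e$ plus $a$ times a sum of $J-1$ independent uniform signs. Let $F_\mu$ and $f_\mu$ be the conditional distribution function and density of $u_t$. For $\mu=0$ this agrees with the earlier definition of $F_0$, and always $f_\mu\le2f_0$.

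Both $f_\mu$ and the density of $R$ are mixtures of translates of $\exp(-|\cdot|)/2$, so their logarithms are Lipschitz with constant one. Also, $f_\mu(\xi)$ is a weighted average of the density of $R$ at $\xi-a$ and $\xi+a$. Since $a\le1$ and $|\mu|a\le\delta/40$,

$$|F_0(\xi)-F_\mu(\xi)|=\frac{|\mu|}2\Pr(\xi-a<R\le\xi+a)\le\exp(2)|\mu|af_\mu(\xi)\le0.19\,\delta f_\mu(\xi).\tag{A.5}$$

The point $w_t$ is independent of $u_t$, and has been visited before with probability $\pi\le1/20$. In that event $u_t-\hat\phi(w_t)$ has distribution function $G(\xi)$, the average of $F_\mu(\xi+\hat\phi(w))$ over the visited points $w$. Take $G=F_\mu$ if $\pi=0$. Since the values already set are at most $\delta\le1$ in absolute value,

$$G'\le\exp(1)f_\mu\le6f_0,\qquad|G-F_\mu|\le3\delta f_\mu.$$

Hence $F^*=(F_0-\pi G)/(1-\pi)$ is a distribution function with positive density. By (A.5),

$$|F^*-F_\mu|\le\frac{|F_0-F_\mu|+\pi|F_\mu-G|}{1-\pi}\le\frac{0.19+0.15}{0.95}\,\delta f_\mu\le\exp(-1)\delta f_\mu.$$

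Each of $F_\mu(\xi+\delta)-F_\mu(\xi)$ and $F_\mu(\xi)-F_\mu(\xi-\delta)$ is at least $\exp(-1)\delta f_\mu(\xi)$. Therefore

$$F_\mu(\xi-\delta)\le F^*(\xi)\le F_\mu(\xi+\delta)\quad\text{for all }\xi,$$

and the map $\psi=(F^*)^{-1}\circ F_\mu$ moves no point by more than $\delta$.

If $w_t$ is new, set $\hat\phi(w_t)=u_t-\psi(u_t)$. Then $u_t-\hat\phi(w_t)$ has conditional distribution function $(1-\pi)F^*+\pi G=F_0$. This holds for every $t$ and every past, which proves the lemma. *Q.E.D.*

PROOF OF THEOREM 2.2: First consider any $\lambda$ and $\mathcal H$, with $\beta$ uniform. Let $\mathcal E$ be an event determined by $X$. Suppose that on $\mathcal E$ there is $\hat\phi$, determined by $X$ and $(u_t,w_t)_{t\le n}$, such that $\lambda\hat\phi\in\mathcal H$ and the $u_t-\hat\phi(w_t)$ are i.i.d. $F_0$ given $X$.

By (A.4), the residual vectors at $(1,\lambda\hat\phi)$ and at $\theta_0$ are $\lambda(u_t-\hat\phi(w_t))_{t\le n}$ and $\lambda(y_t^*)_{t\le n}$. Given $X\in\mathcal E$, these two vectors are independent and identically distributed. The same is then true of the two values of $T_n$, so that

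$$\Pr\big(\mathcal E\text{ occurs and }T_n(1,\lambda\hat\phi)\le T_n(\theta_0)\big)\ge\Pr(\mathcal E)/2.\tag{A.6}$$

The left side is an average over $\beta$, so (A.6) also holds for some fixed $\beta$. For that $\beta$ the data are i.i.d. On the event in (A.6), $\sup_\theta|T_n(\theta)-Q_n(\theta)|\ge\lambda^2/2$, because $Q_n(\theta_0)=0$ and $Q_n(1,\cdot)\ge\lambda^2$.

Now take $\lambda=1$, the grid $\{i/(20n):1\le i\le20n\}$, and a subsequence along which $K/n\to\infty$. Along it let $J=\lfloor(K/n)^{1/4}\rfloor$ and $\delta_n=40J^{-1/2}$, dropping the finitely many terms with $\delta_n>1$. For other $n$ take $J=1$. With the union taken over the subsequence, define

$$\mathcal H=\bigcup_n\{\phi\in C[0,1]:\|\phi\|_\infty\le\delta_n,\ \operatorname{Lip}(\phi)\le40n\}.\tag{A.7}$$

Each set in the union is compact and contains zero, and $\delta_n\to0$, so $\mathcal H$ is compact.

Let $\mathcal E$ be the event that $X$ is peelable. By Lemma A.2, $\Pr(\mathcal E)\to1$ along the subsequence. Lemma A.3 applies with $D=n$ and $\delta=\delta_n$, and piecewise linear interpolation extends $\hat\phi$ to an element of $\mathcal H$. The conclusion follows from (A.6). *Q.E.D.*

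Two further published inequalities are needed for Theorem 3.1. For i.i.d. bounded vectors $V_1,\dots,V_r$ in a Hilbert space, symmetrization and the lemma of Rudelson (1999), applied in the span of the vectors, give

$$E\Big\|\sum_tV_t\otimes V_t\Big\|\le2r\|E[V_1\otimes V_1]\|+C\log n\;E\max_t\|V_t\|^2.\tag{A.8}$$

For at most $\exp(h)$ fixed matrices $A_i$, with $h\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and a union bound give

$$E\max_i|\varepsilon'A_i\tilde\varepsilon|\le C\big(\sqrt h\max_i\|A_i\|_F+h\max_i\|A_i\|\big).\tag{A.9}$$

**LEMMA A.4:** *Suppose that $\|p\|^2\le CK$, $K\ge n$, and $1\le h\le n$. For any collection of at most $\exp(h)$ pairs $(f,g)$ of functions bounded by one,*

$$E\max|U(f,g)-m(f)'m(g)|\le C(\log n)\sqrt{hK}/n.$$

PROOF: Put $\Delta=\hat m-m$ and $\tilde\Delta=\tilde m-m$. By decoupling it suffices to bound the expected maxima of $|\Delta(f)'m(g)|$, $|m(f)'\tilde\Delta(g)|$, and $|\Delta(f)'\tilde\Delta(g)|$.

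For the first two, use $\|m(\cdot)\|\le1$, symmetrization, the sub-Gaussian maximal inequality, and (A.8). Each is at most

$$C\frac{\sqrt h}rE\Big\|\sum_sp(x_s)p(x_s)'\Big\|^{1/2}\le\frac{C\sqrt{hK\log n}}n.$$

Symmetrizing in each sample bounds the third by

$$4r^{-2}E\max\Big|\sum_{s,t}\varepsilon_s\tilde\varepsilon_tf(z_s)k(x_s,\tilde x_t)g(\tilde z_t)\Big|.$$

Let $\tau=n\sqrt{K/h}$, so that $\tau^2\ge nK\ge n^2$, and let $k_\tau=k1(|k|\le\tau)$. The part $k-k_\tau$ contributes at most $4E|k-k_\tau|\le4K/\tau=4\sqrt{hK}/n$.

Let $A$ be the $r\times r$ matrix with entries $k_\tau(x_s,\tilde x_t)$. Multiplying rows and columns by numbers in $[-1,1]$ increases neither matrix norm. By (A.9), the part $k_\tau$ thus contributes at most

$$Cr^{-2}E\big[\sqrt h\|A\|_F+h\|A\|\big].$$

Since $E\|A\|_F\le r\sqrt K$, it remains to show that $E\|A\|\le C\tau\log n$.

The integral operator with kernel $k$ is a projection. Also $E[|k-k_\tau|(x_1,x_2)\mid x_1]\le CK/\tau$. By the Schur test, the operator with kernel $k_\tau$ has norm at most $1+CK/\tau$.

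Given the first sample, the columns $V_t$ of $A$ are i.i.d. Their second moment matrix $\Gamma$ is the Gram matrix of the functions $k_\tau(x_s,\cdot)$ in $L^2$, so it has the same norm as $\sum_sk_\tau(x_s,\cdot)\otimes k_\tau(x_s,\cdot)$. These functions have squared norms at most $CK$, and (A.8) gives

$$E\|\Gamma\|\le2r(1+CK/\tau)^2+CK\log n.$$

Given $\tilde x_t$, the variable $\|V_t\|^2/\tau^2$ is a sum of independent terms in $[0,1]$ with total mean at most $CnK/\tau^2\le C$. Hence $E\exp(\|V_t\|^2/\tau^2)\le C$, and so $E\max_t\|V_t\|^2\le C\tau^2\log n$. Applying (A.8) to the columns gives

$$E\|A\|^2\le C\{n^2(1+K/\tau)^2+nK\log n+\tau^2\log^2n\}\le C\tau^2\log^2n.$$

This is the required bound. *Q.E.D.*

PROOF OF THEOREM 3.1: For (i), Theorem 2.1 covers $\kappa\le1$, so let $\kappa>1$. Take $M=2C\log n$, with $C$ from Assumption 2, and replace $\rho$ by $\rho1(b\le M)$. With probability approaching one this leaves $\hat U_n$ unchanged. It changes $\bar Q_n$ by at most $2\|b\|_2\|b1(b>M)\|_2\to0$. After dividing the residual by $M$, it suffices to show that $E\sup_\theta|\hat U_n-\bar Q_n|$ is bounded by a negative power of $n$ when $b=1$.

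Let $I$ be the largest integer with $2^{I+1}\le n$. For $0\le i\le I$, choose a net with at most $\exp(2^i)$ points and radius $\eta_i=C2^{-i/\gamma}$. Let $\rho_i$ be the residual at the point of the $i$th net nearest to $\theta$. Writing $R(f,g)=U(f,g)-m(f)'m(g)$,

$$R(\rho_I,\rho_I)=R(\rho_0,\rho_0)+\sum_{i=1}^IR(\rho_i-\rho_{i-1},\rho_i+\rho_{i-1}).$$

As $\theta$ varies, the $i$th summand involves at most $\exp(2^{i+1})$ pairs of functions, bounded by $2\eta_{i-1}$ and $2$ respectively. Lemma A.4 applies to each term. By (A.3) and Lemma A.1, passing from the last net to all of $\Theta$ adds at most $C\eta_I\sqrt{K/n}$ in expectation. Therefore

$$\begin{aligned}E\sup_\theta|\hat U_n-\bar Q_n|&\le C(\log n)\frac{\sqrt K}n\sum_{i=0}^I2^{i(1/2-1/\gamma)}+Cn^{-1/\gamma}\sqrt{K/n}\\&\le C(\log n)^2\frac{\sqrt K}n\max\{1,n^{1/2-1/\gamma}\}.\end{aligned}$$

This is bounded by a negative power of $n$ when $\kappa<\min\{2,1+2/\gamma\}$.

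For (ii), use (A.4) with a regular grid in $[0,1]^q$ having between $20n$ and $Cn$ points. It suffices to establish (A.6) with $\lambda$ fixed and $\Pr(\mathcal E)$ bounded away from zero.

If $\kappa\ge2$, take $J=1$ and $\lambda=1$, and let $\mathcal E$ be the event that no two observations share a cell. Since $N>K/4$, its probability $\prod_{t<n}(1-t/N)$ is bounded away from zero. On $\mathcal E$ the $u_t$ are i.i.d. $F_0$ given $X$, so (A.6) holds with $\hat\phi=0$.

If $1+2/\gamma\le\kappa<2$, take $J=\lfloor\sqrt{K/n}/12\rfloor$. By Lemma A.2, $X$ is peelable with probability at least $11/12$. Also $n/N\le1/J$, so the expected number of cells with more than $D$ occupants is at most

$$JN(n/N)^{D+1}\le KJ^{-(D+1)}.$$

Because $J$ grows like a positive power of $n$, this goes to zero for some constant $D$. Let $\mathcal E$ be the event that $X$ is peelable and has no such cell. Lemma A.3 applies on $\mathcal E$ with

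$$\delta=40D/J=O\big(\sqrt{n/K}\big)=O(n^{-\nu/q}).$$

Extend $\hat\phi$ from the grid using disjoint smooth bumps with radius of order $n^{-1/q}$. The extension has Hölder norm at most $C\delta n^{\nu/q}=O(1)$. Hence $\lambda\hat\phi\in\mathcal H$ for a fixed $\lambda>0$, and (A.6) holds. *Q.E.D.*

PROOF OF THEOREM 4.1: In both parts pointwise convergence follows from (A.1). For (i), a constant $b$ gives $\ell\le CL_n$ in Lemma A.1. Thus $B_n=O_p(1)$, and the conclusion follows from (A.3).

For (ii), work along a subsequence with $1\le L_n\to\infty$. Let $A$ have zero diagonal and off-diagonal entries $A_{st}=k(x_s,x_t)$. Let $R_s$ be the Euclidean norm of its $s$th row, and put $Z=n^{-2}\sum_sR_s$. Then $E[Z]=L_n$. The first step is to show that $Z/L_n\to1$ in probability.

Deleting observation $i$, while keeping the factor $n^{-2}$, lowers $Z$ by

$$\Delta_i=n^{-2}\Big[R_i+\sum_{s\ne i}\big\{R_s-(R_s^2-A_{si}^2)^{1/2}\big\}\Big].$$

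The term in braces is at most $\min\{|A_{si}|,A_{si}^2/R_s\}$, with $0/0=0$. Hence $\sum_i\Delta_i\le2Z$ and $\Delta_i\le2Y_i$, where $Y_i=n^{-2}\sum_s|A_{si}|$. Given $x_i$, the mean of $Y_i$ is at most $C\sqrt K/n\le1/4$, and its variance is at most $CK/n^3$. It follows that

$$\Delta_i^2\le\Delta_i+4Y_i^2\,1(Y_i>1/2)\le\Delta_i+16(Y_i-E[Y_i\mid x_i])^2.$$

The Efron–Stein inequality gives $\operatorname{Var}(Z)\le\sum_iE[\Delta_i^2]\le2L_n+CK/n^2$, and so $Z/L_n\to1$ in probability.

Next, by the Khintchine inequality there is a sign vector $\varepsilon$ with $\|A\varepsilon\|_1\ge n^2Z/\sqrt2$. Choose a sign vector $\sigma$ with $\sigma'A\varepsilon=\|A\varepsilon\|_1$, and put $\xi_\pm=(\sigma\pm\varepsilon)/2$. Since $\sigma'A\varepsilon=\xi_+'A\xi_+-\xi_-'A\xi_-$, some $\xi\in[-1,1]^n$ satisfies $|\xi'A\xi|\ge n^2Z/3$.

Let $\delta_n=L_n^{-1/4}$. Because $w$ is continuously distributed, there are $s_n>0$ such that $\min_{s\ne t}|w_s-w_t|\ge s_n$ with probability approaching one. Define the compact set $\Theta$ as in (A.7), with these $\delta_n$ and with Lipschitz bounds $2/s_n$. On the event just described, interpolation gives $\theta\in\Theta$ with $\theta(w_t)=\delta_n\xi_t$ for all $t$. Both $-\theta$ and $0$ also belong to $\Theta$, and

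$$|\hat U_n(\theta)+\hat U_n(-\theta)-2\hat U_n(0)|=\frac{2\delta_n^2|\xi'A\xi|}{n(n-1)}\ge\frac{2Z}{3\sqrt{L_n}}.$$

The right side goes to infinity in probability, while $\bar Q_n$ is uniformly bounded on $\Theta$. *Q.E.D.*

PROOF OF COROLLARY 4.2: For splines, equivalence of norms for polynomials on each knot interval gives $\|p\|^2\le CK$. Also $\sup_x\int|k(x,\tilde x)|\,d\tilde x$, which is the $L^\infty$ norm of the least squares projection, is bounded for fixed order and equally spaced knots (de Boor (1976)). Hence $L_n=O(1)$.

For the Fourier basis, $\|p\|^2=K$ and $k(x,\tilde x)=\sin(K\pi(x-\tilde x))/\sin(\pi(x-\tilde x))$. If $K=O(n)$, then $L_n\le\sqrt{K/n}=O(1)$. Conversely, the circular distance from $x_1$ to its nearest neighbor has density $2(n-1)(1-2s)^{n-2}$, which is at least $n-1$ for $0\le s\le1/(4n)$. Keeping only that neighbor in the definition of $L_n$ gives

$$L_n\ge\frac{n-1}n\int_0^{1/(4n)}\frac{|\sin K\pi s|}{\pi s}\,ds=\frac{n-1}n\int_0^{K/(4n)}\frac{|\sin\pi s|}{\pi s}\,ds.$$

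This is unbounded if $K/n$ is unbounded. Theorem 4.1 gives both conclusions. *Q.E.D.*
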